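\documentclass[12pt]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ub}{\underline{\beta}}
\newcommand{\ob}{\overline{\beta}}
\newcommand{\oY}{\overline{Y}}
\numberwithin{equation}{section}

\title{The cost of efficiency on weak H\"older classes
for nonparametric autoregressive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

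\begin{document}
\maketitle

\begin{abstract}
We study pointwise estimation of a stable Lipschitz coefficient in a first
order autoregression with sub-Gaussian noise of unit variance. We determine
how far an estimator that is efficient on a weak H\"older class, defined at a
single bandwidth, can be improved outside this class. Under Gaussian noise
and away from the boundary of the parameter set, all efficient estimators are
asymptotically equivalent until their common bias reaches an explicit
threshold of order $(\ln n/n)^{1/3}$. The threshold is sharp, and we find the
exact exponent of the risk that remains unavoidable beyond it. We deduce the
exact best risks of efficient estimators on the other H\"older classes, and of
adaptive estimators on the weak classes inside their range of adaptation.
No estimator has risk $o(n^{-1/3})$ on two different weak classes.
\end{abstract}

{\bf AMS (2000) Subject Classification:}
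primary 62G08, 62C20; secondary 62G20, 62M10.

\section{Introduction}\label{sec:In}

A basic model of a nonstationary time series is the autoregression whose
coefficient changes slowly with time,
\begin{equation}\label{model}
y_k=S(x_k)\,y_{k-1}+\xi_k\,,\qquad x_k=k/n\,,\quad 1\le k\le n\,.
\end{equation}
Here $y_0$ is a fixed constant and the $\xi_k$ are i.i.d.\ and centered.
The problem is to estimate $S(z_0)$ at a given point $z_0\in(0,1)$.

Models of this kind are studied in \cite{Da96} and \cite{MPR05}, and sharp
pointwise bounds appear in \cite{AP08}. Arkoun and Pergamenchtchikov
\cite{AP13} obtained two results by sequential methods. For a known
regularity $\beta\in(1,2)$, they construct an estimator that is
\emph{efficient} on a \emph{weak} H\"older class: it attains the rate
$n^{-\beta/(2\beta+1)}$ with the sharp constant, uniformly over a family of
noise densities. For an unknown regularity and Gaussian noise, they construct
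a second estimator that is \emph{adaptive} on the \emph{strong} H\"older
classes. The subsequent papers \cite{ABP18,ABP21} treat quadratic risks,
for which one estimator is both adaptive and efficient.

It is natural to ask whether the two pointwise results can be merged or
extended. Can the efficient estimator be improved outside its class? Can the
class be enlarged? Can one adapt to the weak classes? We answer these
questions by a lower bound that holds at each individual function away from
the boundary of the parameter set, and by a procedure that attains it.

The bound involves the risk $\rho_n(S)$ of a local average, an explicit index
$D_n(S)$ measuring the distance from $S$ to the weak class, and the number
$\lambda=\sqrt{(\beta-1)/(6\beta+3)}$. While $D_n(S)$ stays below $\lambda$,
every efficient estimator has risk at least $(1+o(1))\rho_n(S)$ at $S$.
This region contains functions whose bias is of order $(\ln n/n)^{1/3}$,
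which exceeds the bias allowed in the class by a power of $n$.
For larger bounded values of the index, the unavoidable risk is
$$
\rho_n(S)\,n^{-(D_n(S)-\lambda)^2+o(1)}\,.
$$
Conversely, \emph{any} estimator can be made efficient by adding no more than
these amounts to its risk. From these bounds and their proofs we obtain the
exact constants in the conflict between efficiency and adaptation.
Its form changes at the regularity $(2\beta+1)/3$.

The closest earlier work is that of Cai and Low \cite{CL05a}, which builds on
\cite{Le90} and on the constrained risk inequality of \cite{BL96}. For two
convex classes in Gaussian white noise, they determine up to constants the best
maximal risk on one class of an estimator that is rate optimal on the other.
They also show that for non-nested classes the loss can be a power of $n$.
The orders of magnitude in our Theorem~\ref{Th3} are those that their
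between-class modulus suggests, and our procedure shares with theirs the idea
of choosing between two estimators by a test. Their theory does not give exact
constants, or the threshold and the exponent at an individual function.
Sharp adaptive constants for the classical smoothness scales are found in
\cite{LS97,Ts98}, and superefficiency at functions \emph{inside} a H\"older
ball is studied in \cite{CL05b}. We also use two classical ideas: H\'ajek's
uniqueness theorem \cite{Ha72}, of which we prove the needed version by Blyth's
method \cite{Bl51}, and Hoeffding's trade-off between the error exponents of a
test \cite{Ho65}.

Section~\ref{sec:Pr} gives the conditions and the procedures, and
Section~\ref{sec:Mr} the results. Sections~\ref{sec:Bl} and~\ref{sec:Al} study
the block estimators and the alternatives used in the lower bounds.
The theorems are proved in Section~\ref{sec:Pf} and illustrated in
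Section~\ref{sec:Ex}. Two technical lemmas are left to the Appendix.

\section{Estimation procedures}\label{sec:Pr}

\subsection{Main conditions}

As in \cite{AP13}, the noise density $p$ belongs to the class $\cP_\varsigma$,
$\varsigma\ge1$, defined by
$$
\E\,\xi_1=0\,,\qquad \E\,\xi_1^2=1\,,\qquad
\E\,\xi_1^{2k}\le\varsigma^k(2k-1)!!\quad(k\ge1)\,.
$$
We write $\P_{S,p}$ for the law of the observations, and $\P_S$ when the noise
is standard Gaussian. The robust risks of an estimator $T_n$ are
$$
\cR_n(T_n,S)=\sup_{p\in\cP_\varsigma}\E_{S,p}|T_n-S(z_0)|\,,\qquad
\cR_n(T_n,\cF)=\sup_{S\in\cF}\cR_n(T_n,S)\,.
$$
Fix $0<\e<1$ and $L,L^*>0$. The stability set $\Theta=\Theta_{\e,L}$ consists
of the $L$-Lipschitz functions on $[0,1]$ with $\sup|S|\le1-\e$.
An \emph{inner set} is a set $\Theta'=\Theta_{\e',L'}$ with $\e<\e'<1$ and
$0<L'<L$. For $r>1$ put
$$
h_r=n^{-\frac1{2r+1}}\,,\quad \kappa(r)=\frac r{2r+1}-\frac13\,,\quad
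\Omega_t(S)=\int_{-1}^1(S(z_0+ut)-S(z_0))\,du\,.
$$
The weak and strong H\"older classes of \cite{AP13} are
\begin{align*}
\cU_n^{(r)}&=\{S\in\Theta\cap C^1:\ |\Omega_{h_r}(S)|\le\epsilon_n^*h_r^{\,r}\}\,,\\
\cH^{(r)}&=\{S\in\Theta\cap C^1:\
|\dot S(x)-\dot S(z_0)|\le L^*|x-z_0|^{r-1}\ \mbox{for all }x\}\,,
\end{align*}
where $0\le\epsilon_n^*\to0$. We use $\cH^{(r)}$ only for $1<r\le2$.
The weak condition is imposed at the single bandwidth $h_r$. Our results do not
concern the variant in which it is imposed at all bandwidths, as in \cite{Br07}.

From now on $\beta>1$ is fixed, and
$$
h=h_\beta\,,\quad \lambda=\sqrt{\kappa(\beta)}\,,\quad
\varphi_n=\sqrt{nh}=h^{-\beta}=n^{1/3+\lambda^2}\,,\quad
\beta_*=\frac{2\beta+1}3\,.
$$
Thus $1<\beta_*<\beta$ and $h^{\beta_*}=n^{-1/3}$.
Let $\gamma=\gamma(S)=1-S^2(z_0)$, let $\zeta$ be a standard Gaussian variable,
and set
\begin{gather*}
m_n(S)=\frac1{2h}\int_{z_0-h}^{z_0+h}S(x)\,dx\,,\qquad
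b_n(S)=m_n(S)-S(z_0)=\frac{\Omega_h(S)}2\,,\\
\sigma_n(S)=\frac{\sqrt{\gamma(S)/2}}{\varphi_n}\,,\qquad
\rho_n(S)=\E\,|b_n(S)+\sigma_n(S)\zeta|\,.
\end{gather*}
Then $\max(|b_n|,\sigma_n/2)\le\rho_n\le|b_n|+\sigma_n$. Taylor's formula gives
\begin{equation}\label{biasH}
|b_n(S)|\le c_rh^r\quad\mbox{on }\cH^{(r)}\,,\qquad c_r=\frac{L^*}{r(r+1)}\,.
\end{equation}
We call $T_n$ \emph{efficient} if
\begin{equation}\label{eff}
\limsup_{n\to\infty}\ \sup_{S\in\cU_n^{(\beta)}}
\frac{\cR_n(T_n,S)}{\sigma_n(S)}\le\E|\zeta|\,.
\end{equation}
This is the property established in \cite{AP13} for the sequential estimator
when $\beta<2$.

To define the index, put
$$
w_n=\Big(\frac{\ln n}n\Big)^{1/3},\qquad v_n=n^{-1/3}\sqrt{\ln n}\,,\qquad
\delta_n=(\ln n)^{-1/5}\,.
$$
Note that $w_n=o(v_n)$ and $v_n=o(h_r)$ for every $r>1$.
Let $\|\cdot\|_V$ be the $L_2$ norm on $V=[z_0-v_n,z_0+v_n]$, and set
\begin{equation}\label{index}
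D_n(S)=\frac{\|g_S\|_V}{\sqrt{2\gamma(S)w_n^3}}\,,\qquad
g_S(x)=\big(|S(x)-m_n(S)|-L|x-z_0|\big)_+\,.
\end{equation}
An $L$-Lipschitz function equal to $m_n(S)$ at $z_0$ must stay in a cone,
and $g_S$ is the amount by which $S$ leaves this cone.
If $s=\pm1$ is the sign of $b_n(S)$ (either one when $b_n(S)=0$), then
\begin{equation}\label{psi}
g_S=(|b_n|-\psi)_+\,,\qquad \psi(x)=L|x-z_0|+s\,(S(x)-S(z_0))\,.
\end{equation}
We have $0\le\psi\le2L|x-z_0|$ on $\Theta$, and $\psi\ge(L-L')|x-z_0|$ on
$\Theta'$. Hence
\begin{gather}
\frac{\min(|b_n|,2Lv_n)^3}{6Lw_n^3}\le D_n^2\le
\frac{Cn^{2/3}b_n^2}{\sqrt{\ln n}}\quad\mbox{on }\Theta\,,\label{D1}\\
D_n^2\le C\,|b_n|^3/w_n^3\quad\mbox{on }\Theta'\,.\label{D2}
\end{gather}
In particular, $D_n=O(1)$ implies $b_n=O(w_n)$. Here and below $n$ is
sufficiently large, and constants do not depend on $n$, $S$ or $p$.

\subsection{Efficient procedure}

Let $M=\lceil hn^{1/3}\rceil$, $\tau=h/M\sim n^{-1/3}$ and $\ell=n\tau$.
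Divide $I=(z_0-h,z_0+h]$ into the blocks $I_i=(z_0+(i-1)\tau,z_0+i\tau]$,
$-M<i\le M$. Let $Y_i$ be the projection on $[-1,1]$ of
$$
\frac1{A_i}\sum_{x_k\in I_i}y_{k-1}y_k\,,\qquad
A_i=\sum_{x_k\in I_i}y_{k-1}^2\,.
$$
Put $Y(x)=Y_i$ for $x\in I_i$, and $\oY=(2M)^{-1}\sum_iY_i$.
We estimate the index by
$$
\wh D_n=\frac{\big\|(|Y-\oY|-L|\cdot-z_0|)_+\big\|_V}{\sqrt{2\wh\gamma w_n^3}}\,,
\qquad \wh\gamma=\max(1-Y_1^2,\e)\,.
$$
Write $[a\pm t]$ for $[a-t,a+t]$. Given an arbitrary estimator $T_n$, let
$T_n^\circ$ be its projection on $[Y_1\pm n^{-1/3}\ln n]$, and define
\begin{equation}\label{proc}
\wh S_n=\oY\,\mathbf 1_{\cA_n}+T_n^\circ\,\mathbf 1_{\cA_n^c}\,,\qquad
\cA_n=\{\wh D_n\le\lambda+4\delta_n\}\,.
\end{equation}

\subsection{Adaptive procedure}\label{sec:Ad}

Let $1<\ub<\ob<2$ and $N(r)=(n/\ln n)^{r/(2r+1)}$.
We call $T_n$ \emph{adaptive} if
$$
\limsup_{n\to\infty}\ \sup_{\ub\le r\le\ob}\ \sup_{S\in\cH^{(r)}}
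N(r)\,\E_S|T_n-S(z_0)|<\infty\,.
$$
Such an estimator is constructed in \cite{AP13}. For $\ub<\beta\le\ob$ we
correct $T_n$ by taking its projection $\wt T_n$ on an interval $\cI_n$,
defined as follows.

If $\ub\ge\beta_*$, put
\begin{equation}\label{pi1}
\pi_n^*=c_{\ub}\,h^{\ub}\,,\qquad \cI_n=[\oY\pm(1+\delta_n)\pi_n^*]\,.
\end{equation}
If $\ub<\beta_*$, put $\lambda_*=\sqrt{\kappa(\beta_*)}$ and
\begin{equation}\label{pi2}
\pi_n^*=(3\lambda_*^2L)^{1/3}w_n
=\Big(\frac{2(\beta-1)L}{4\beta+5}\,\frac{\ln n}n\Big)^{1/3}.
\end{equation}
In this case let $Q(x)=(\pi_n^*-L|x-z_0|)_+$ and $\wt Y=\int QY/\int Q$, and
let $\cI_n$ be the smallest interval containing
\begin{equation}\label{two}
[\oY\pm L^*n^{-1/3}]\quad\mbox{and}\quad
\Big[\wt Y\pm\frac{2\pi_n^*}{3\lambda_*}(\lambda_*+2\delta_n)\Big]\,.
\end{equation}

\section{Main results}\label{sec:Mr}

\subsection{Robust efficient estimation}

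We begin with the lower bound. Its proof uses \eqref{eff} only for Gaussian noise.

\begin{theorem}\label{Th1}
Let $T_n$ be efficient, let $\Theta'$ be an inner set, and let
$0<\delta<\lambda<D^*$. For all sufficiently large $n$, the following
holds at every $S\in\Theta'$.

{\rm(i)} If $D_n(S)\le\lambda-\delta$, then
$\P_S(|T_n-\oY|>\delta\rho_n(S))\le\delta$ and
$$
\E_S|T_n-S(z_0)|\ge(1-\delta)\,\rho_n(S)\,.
$$

{\rm(ii)} If $D_n(S)\le D^*$, then
$$
\E_S|T_n-S(z_0)|\ge\rho_n(S)\,n^{-(D_n(S)-\lambda)_+^2-\delta}\,.
$$
\end{theorem}

The upper bound holds on the whole stability set and for all noise densities
in $\cP_\varsigma$.

\begin{theorem}\label{Th2}
For any estimator $T_n$, the procedure \eqref{proc} is efficient.
Moreover, let $0<\delta<\lambda<D^*$. For all sufficiently large $n$, the
following holds for every $T_n$ and every $S\in\Theta$.

{\rm(i)} If $D_n(S)\le\lambda-\delta$, then
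$\cR_n(\wh S_n,S)\le(1+\delta)\rho_n(S)$.

{\rm(ii)} With $D=\min(D_n(S),D^*)$,
$$
\cR_n(\wh S_n,S)\le\cR_n(T_n,S)
+\rho_n(S)\min\big(1+\delta,\ n^{-(D-\lambda)_+^2+\delta}\big)\,.
$$
\end{theorem}

\begin{remark}
Taking for $T_n$ the constant $S(z_0)$ shows that the constant, the threshold
and the exponent in Theorem~\ref{Th1} are sharp at every function to which
they apply. Theorem~\ref{Th1} at $S=0$ also shows that the constant in
\eqref{eff} cannot be lowered. So the efficiency result of \cite{AP13} extends
to all $\beta>1$, with a procedure that uses no stopping time.
\end{remark}

Next we consider maximal risks. Define
$$
\pi_n(\cF)=\begin{cases}
\Big(\dfrac{2(\beta-1)L}{2\beta+1}\,\dfrac{\ln n}n\Big)^{1/3},
&\cF=\Theta\ \mbox{ or }\ \cF=\cU_n^{(r)},\ r\ne\beta\,;\\[3mm]
\Big(\dfrac{(\beta-1)L}{2\beta+1}\,\dfrac{\ln n}n\Big)^{1/3},
&\cF=\cH^{(r)},\ r<\beta_*\,;\\[3mm]
\E\,\Big|c_rh^r+\dfrac{\zeta}{\sqrt2\,\varphi_n}\Big|\,,
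&\cF=\cH^{(r)},\ r\ge\beta_*\,.
\end{cases}
$$
The first two values are $(6\lambda^2L)^{1/3}w_n$ and $(3\lambda^2L)^{1/3}w_n$.

\begin{theorem}\label{Th3}
For each of these classes $\cF$ and every efficient estimator $T_n$,
$$
\liminf_{n\to\infty}\ \cR_n(T_n,\cF)/\pi_n(\cF)\ge1\,.
$$
For the efficient procedure \eqref{proc} built on the estimator $Y_1$, this
ratio tends to $1$ for each of these classes.
\end{theorem}

Thus on every $\cH^{(r)}$ with $r\ne\beta$, an efficient estimator misses the
adaptive rate by a power of $n$.

\subsection{Adaptive estimation}

The estimator $Y_1$ has risk $O(n^{-1/3})$ on all of $\Theta$, see
Proposition~\ref{Pr3}. An estimator can improve on this rate on at most one
weak class.

\begin{theorem}\label{Th4}
If $n^{1/3}\cR_n(T_n,\cU_n^{(\beta)})\to0$, then
$n^{1/3}\cR_n(T_n,\cU_n^{(r)})\to\infty$ for every $r>1$ with $r\ne\beta$.
\end{theorem}

Finally, we give the best risk of an adaptive estimator on a weak class.

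\begin{theorem}\label{Th5}
Let $1<\ub<\beta\le\ob<2$, and let $\pi_n^*$ be given by
\eqref{pi1}--\eqref{pi2}. Every adaptive estimator $T_n$ satisfies
$$
\liminf_{n\to\infty}\ \cR_n(T_n,\cU_n^{(\beta)})/\pi_n^*\ge1\,.
$$
Its correction $\wt T_n$ is again adaptive, and for $\wt T_n$ this ratio
tends to $1$.
\end{theorem}

\section{Properties of the block estimators}\label{sec:Bl}

All statements in this section are uniform in $S\in\Theta$ and
$p\in\cP_\varsigma$. We write $\|\cdot\|_q$, $q\ge2$, for the norm of
$L_q(\P_{S,p})$. An event holds \emph{with overwhelming probability} (w.o.p.)
if its complement has probability $O(n^{-c})$ for every $c>0$.
We shall use the elementary bound
\begin{equation}\label{riem}
\Big|\sum_{x_k\in J}f(x_k)-n\int_Jf\Big|\le2\sup_J|f|+\int_J|\dot f|
\end{equation}
for a Lipschitz function $f$ on an interval $J\subset(0,1]$.
Put $\Gamma(x)=1-S^2(x)$ and
$$
\gamma_i=\Gamma(z_0+i\tau)\,,\qquad \overline S_i=\frac1\tau\int_{I_i}S\,,\qquad
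\eta_i=\sqrt{\gamma_i/\ell}\sum_{x_k\in I_i}y_{k-1}\xi_k\,.
$$

\begin{proposition}\label{Pr1}
The following event $\Xi_n$ holds w.o.p.: for all $k$ and $i$,
\begin{gather*}
|y_k|\le n^{1/40}\,,\qquad|\eta_i|\le n^{1/40}\,,\qquad
|\gamma_iA_i/\ell-1|\le n^{-3/10}\,,\\
\big|Y_i-\overline S_i-\sqrt{\gamma_i/\ell}\;\eta_i\big|\le n^{-3/5}\,.
\end{gather*}
\end{proposition}

\begin{proof}
By Lemma~\ref{LA1}, $\|y_k\|_q+\|\eta_i\|_q\le C_q$ and
$$
\|A_i-\ell/\gamma_i\|_q\le C_q(\sqrt\ell+\ell\tau+1)\le C_qn^{1/3}\,.
$$
Let $B_i=\sum_{x_k\in I_i}(S(x_k)-\overline S_i)y_{k-1}^2$, and write
$$
y_{k-1}^2=\big(y_{k-1}^2-1/\Gamma(x_k)\big)
+\big(1/\Gamma(x_k)-1/\gamma_i\big)+1/\gamma_i\,.
$$
Lemma~\ref{LA1}, the Lipschitz property and \eqref{riem}, applied to the three
terms in turn, give $\|B_i\|_q\le C_q(\tau\sqrt\ell+\ell\tau^2+\tau)\le C_q$.
By Markov's inequality, the first three bounds of the proposition and the
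bound $|B_i|\le n^{1/40}$ hold w.o.p.\ for all $k$ and $i$.
Before projection, the block estimator then equals
$$
\overline S_i+\frac{B_i}{A_i}
+\frac{\ell}{\gamma_iA_i}\sqrt{\gamma_i/\ell}\;\eta_i
=\overline S_i+\sqrt{\gamma_i/\ell}\;\eta_i+O(n^{-1/3+1/40-3/10})\,.
$$
The remainder is $o(n^{-3/5})$, and this value lies in $[-1,1]$.
\end{proof}

\begin{proposition}\label{Pr2}
Let $Z_n=(\oY-m_n(S))/\sigma_n(S)$. For every $q\ge2$,
\begin{equation}\label{lin}
\Big\|Z_n-\sigma_n\sum_{x_k\in I}y_{k-1}\xi_k\Big\|_q\to0\,,\qquad
\|Z_n\|_q\le C_q\,.
\end{equation}
Moreover, $Z_n$ converges in law to $\zeta$, and
\begin{equation}\label{riskY}
\E_{S,p}|\oY-S(z_0)|=(1+o(1))\rho_n(S)\,,\qquad
\|\oY-S(z_0)\|_q\le C_q\,\rho_n(S)\,.
\end{equation}
\end{proposition}

\begin{proof}
Since $2M\ell=2nh=\gamma/\sigma_n^2$, on $\Xi_n$ we have
$$
Z_n=\sigma_n\sum_i\frac{\gamma_i}\gamma\sum_{x_k\in I_i}y_{k-1}\xi_k
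+O(\varphi_nn^{-3/5})\,.
$$
Here $\gamma_i/\gamma=1+O(h)$ and $\varphi_n\le\sqrt n$.
As $|Z_n|\le C\sqrt n$ always, Lemma~\ref{LA1} gives \eqref{lin}.
By the same lemma, along any sequence $(S_n,p_n)$,
$$
\sigma_n^2\sum_{x_k\in I}y_{k-1}^2\to1\ \mbox{ in probability},\qquad
\sigma_n^4\sum_{x_k\in I}\E\,(y_{k-1}\xi_k)^4\to0\,.
$$
The martingale central limit theorem gives the convergence in law.
Together with the bounded second moments, this implies
$\sup_t\big|\E|t+Z_n|-\E|t+\zeta|\big|\to0$.
Since $\oY-S(z_0)=b_n+\sigma_nZ_n$, we obtain \eqref{riskY}.
\end{proof}

The next bound has the Gaussian exponent for every density in $\cP_\varsigma$.

\begin{proposition}\label{Pr3}
Let $X_n=\|Y-S\|_V/\sqrt{2\gamma w_n^3}$. For any $x^*>0$ and all sufficiently
large $n$,
\begin{equation}\label{dev}
\P_{S,p}(X_n>x+\delta_n)\le n^{-x^2}\,,\qquad0\le x\le x^*\,.
\end{equation}
Moreover, $\E_{S,p}X_n\to0$, $\cR_n(Y_1,S)\le Cn^{-1/3}$, and w.o.p.\
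$|Y_1-S(z_0)|\le n^{-1/3}\ln n$.
\end{proposition}

\begin{proof}
Let $\eta$ be the vector of those $\eta_i$ for which $I_i$ meets $V$.
Its dimension $\nu$ is at most $3\sqrt{\ln n}$. On $\Xi_n$ we have
$|Y(x)-S(x)|\le\sqrt{\gamma/\ell}\,|\eta_i|+Cn^{-1/3}$ for $x\in I_i\cap V$.
Therefore, with the Euclidean norm $|\eta|$,
\begin{equation}\label{Xeta}
X_n\le|\eta|/\sqrt{2\ln n}+C(\ln n)^{-1/4}\quad\mbox{on }\Xi_n\,.
\end{equation}
The moment conditions give $\E\cosh(t\xi_1)\le e^{\varsigma t^2/2}$.
So $\Lambda(t)=\ln\E e^{t\xi_1}$ is finite, and $\Lambda(t)\le t^2/2+C|t|^3$
for $|t|\le1$. For a unit vector $u$ we can write
$\langle u,\eta\rangle=\sum a_k\xi_k$ with predictable $a_k$, and on $\Xi_n$
$$
\sum a_k^2\le1+n^{-3/10}\,,\qquad\max|a_k|\le n^{-3/10}\,.
$$
The variable $\exp\sum(ta_k\xi_k-\Lambda(ta_k))$ has mean one. Hence
\begin{equation}\label{expb}
\P_{S,p}(\langle u,\eta\rangle\ge t,\ \Xi_n)\le2e^{-t^2/2}\,,\qquad
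0\le t\le\ln n\,.
\end{equation}
Take a $(1/\ln n)$-net of the unit sphere with at most $(3\ln n)^\nu$ points.
If $\Xi_n$ holds and $X_n>x+\delta_n$, then by \eqref{Xeta} some point $u$ of
the net satisfies $\langle u,\eta\rangle\ge(x+\delta_n/2)\sqrt{2\ln n}$.
So the probability in \eqref{dev} is at most
$$
2(3\ln n)^\nu e^{-(\ln n)^{3/5}/4}\,n^{-x^2}+\P_{S,p}(\Xi_n^c)\le n^{-x^2}\,.
$$
Using \eqref{dev} with $x=\delta_n$ and $x=1$, and the sure bound
$X_n\le Cn^{1/3}$, we get $\E_{S,p}X_n\to0$.
Finally, $|Y_1-S(z_0)|\le\ell^{-1/2}|\eta_1|+Cn^{-1/3}$ on $\Xi_n$.
The assertions on $Y_1$ follow from $\|\eta_1\|_2\le C$ and from
\eqref{expb} with $t=(\ln n)/2$.
\end{proof}

\section{Properties of the alternatives}\label{sec:Al}

In this section the noise is Gaussian. Functions may depend on $n$, and all
statements remain valid along subsequences. Put
$$
\cU_{n,0}^{(r)}=\{S\in\Theta:\ \Omega_{h_r}(S)=0\}\,.
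$$
By Lemma~\ref{LA2}, upper bounds for the Gaussian risk on $\cU_n^{(r)}$,
including \eqref{eff}, extend to $\cU_{n,0}^{(r)}$. We use this without further
comment. For $f=S'-S$ we have, under $\P_S$,
\begin{equation}\label{LR}
\ln\frac{d\P_{S'}}{d\P_S}
=\sum_kf(x_k)y_{k-1}\xi_k-\frac12\sum_kf^2(x_k)y_{k-1}^2\,.
\end{equation}

\begin{proposition}\label{Pr4}
Let $S,S'\in\Theta$ coincide outside $V$, and put
$$
K_n(S,S')=\frac1{2\gamma(S)}\sum_k(S'(x_k)-S(x_k))^2\,.
$$
Let $\cE_n$ be events with $\liminf\P_S(\cE_n)>0$.

{\rm(a)} If $K_n(S,S')=O(1)$, then $\liminf\P_{S'}(\cE_n)>0$.

{\rm(b)} If $\limsup K_n(S,S')/\ln n<c$, then $n^c\,\P_{S'}(\cE_n)\to\infty$.

\noindent Moreover, $K_n(S',S)=(1+o(1))K_n(S,S')$.
\end{proposition}

\begin{proof}
We have $\sup|S'-S|\le2Lv_n$, which gives the last assertion.
By Lemma~\ref{LA1}, the expression \eqref{LR} equals $-(1+O(v_n))K_n$ plus a
term with $L_2$ norm at most $C\sqrt{K_n}$. For every $t$,
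$$
\P_{S'}(\cE_n)\ge e^{-t}
\Big(\P_S(\cE_n)-\P_S\Big(\ln\frac{d\P_{S'}}{d\P_S}<-t\Big)\Big)\,.
$$
For (a), take a large constant $t$. For (b), take $t=c'\ln n$ with
$\limsup K_n/\ln n<c'<c$.
\end{proof}

The main observation is that a narrow spike moves $S$ into $\cU_{n,0}^{(\beta)}$.
It changes the value at $z_0$ and has almost no effect on the local mean.

\begin{proposition}\label{Pr5}
Let $S$ belong to a fixed inner set, and let $b=|b_n(S)|=O(w_n)$.
Then there is $S^\sharp\in\cU_{n,0}^{(\beta)}$, equal to $S$ outside $V$,
such that
\begin{gather*}
b\le|S^\sharp(z_0)-S(z_0)|=\sup|S^\sharp-S|\le2b\,,\\
K_n(S,S^\sharp)=(D_n^2(S)+o(1))\ln n\,.
\end{gather*}
If $b=O(n^{-1/3})$, then $K_n(S,S^\sharp)=O(1)$.
\end{proposition}

\begin{proof}
In the notation \eqref{psi}, put $S^d=S+s(d-\psi)_+$ for $b\le d\le2b$.
This is the maximum (if $s=1$) or the minimum (if $s=-1$) of $S$ and
$S(z_0)+s(d-L|x-z_0|)$. So it is $L$-Lipschitz, and it belongs to $\Theta$
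because $d\to0$. It differs from $S$ only where $|x-z_0|\le2b/(L-L')=o(v_n)$.
Next,
$$
s\,b_n(S^d)=b-d+\frac1{2h}\int(d-\psi)_+\,,
$$
and the last term lies in $[0,Cb^2/h]$. Since $b/h\to0$, by continuity this
expression vanishes for some $d\in[b,b+Cb^2/h]$. Take $S^\sharp=S^d$.
Then $\int(d-\psi)_+^2=\|g_S\|_V^2+O(b^4/h)$, and \eqref{riem} gives
$$
K_n(S,S^\sharp)=D_n^2(S)\ln n+O(nb^4/h+b^2)\,.
$$
Together with \eqref{D2}, this proves both assertions on $K_n$.
\end{proof}

\begin{proposition}\label{Pr6}
If $T_n$ is efficient and $S^\sharp$ is as in Proposition~\ref{Pr5}, then
$\varphi_n(T_n-\oY)\to0$ in $\P_{S^\sharp}$-probability.
\end{proposition}

\begin{proof}
Let $W(x)$ equal $1$ for $|x-z_0|\le h$, vanish for $|x-z_0|\ge(1+\delta_n)h$,
and be linear in between. Write $\sigma_n=\sigma_n(S^\sharp)$ and
$S_u=S^\sharp+u\sigma_nW$. The added slope is at most
$|u|\sigma_n/(h\delta_n)\to0$, and it occurs only where $S^\sharp=S$ is
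$L'$-Lipschitz. Hence $S_u\in\cU_{n,0}^{(\beta)}$ for fixed $u$ and large $n$.
Put
$$
U_n=(T_n-S^\sharp(z_0))/\sigma_n\,,\qquad Z_n=(\oY-S^\sharp(z_0))/\sigma_n\,.
$$
Since $m_n(S^\sharp)=S^\sharp(z_0)$, this is the $Z_n$ of Proposition~\ref{Pr2}.
By \eqref{LR}, \eqref{lin} and Lemma~\ref{LA1},
$$
\ln(d\P_{S_u}/d\P_{S^\sharp})=uZ_n-u^2/2+o_{\P}(1)\,.
$$
Let $\Psi(t)=\E|t+\zeta|$. Efficiency gives $\limsup\E_{S_u}|U_n-u|\le\Psi(0)$.
In particular $(U_n,Z_n)$ is tight under $\P_{S^\sharp}$. For any limit point
$(U,Z)$, the variable $Z$ is standard Gaussian and, by Fatou's lemma,
$$
\E\,|U-u|\,e^{uZ-u^2/2}\le\Psi(0)\quad\mbox{for all }u\,.
$$
Integrate in $u$ against the centered Gaussian law of variance $a^2/(1-a^2)$,
where $0<a<1$. This gives
$$
a\,\E\,\omega\,\Psi\big((U-a^2Z)/a\big)\le\Psi(0)\,,\qquad
\omega=\sqrt{1-a^2}\,e^{a^2Z^2/2}\,.
$$
Since $\E\,\omega=1$, $\omega\ge\sqrt{1-a^2}$ and $\Psi\ge\Psi(0)$, we get
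$$
\E\big[\Psi\big((U-a^2Z)/a\big)-\Psi(0)\big]
\le\Psi(0)\,\frac{1-a}{a\sqrt{1-a^2}}\,.
$$
Let $a\to1$. As $\Psi(t)>\Psi(0)$ for $t\ne0$, Fatou's lemma gives $U=Z$ a.s.
Thus $U_n-Z_n\to0$ in probability.
\end{proof}

We shall need two families of test functions. The first is
$$
F_r(x)=\int_0^{|x-z_0|}\min\Big(L^*t^{r-1},\frac L2,\frac{1-\e}2\Big)\,dt\,.
$$
This function lies in $\cH^{(r)}$ and in an inner set, with $\gamma(F_r)=1$ and
$b_n(F_r)=c_rh^r$. For $r<\beta_*$ and $\theta>0$, put
$F_{r,\theta}=\theta w_n(c_rh^r)^{-1}F_r$. The factor in front of $F_r$ tends
to zero. So $F_{r,\theta}\in\cH^{(r)}$, its Lipschitz constant tends to zero,
and by \eqref{psi}
\begin{equation}\label{Fr}
b_n(F_{r,\theta})=\theta w_n\,,\qquad D_n^2(F_{r,\theta})\to\theta^3/(3L)\,.
\end{equation}

For the second family, let $r\ne\beta$, $0<L'<L$ and $0<b=O(w_n)$.
Fix a smooth function $\chi$ supported in $[1/2,2]$ with $\int_0^1\chi=1$ and
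$\int_0^2\chi=0$. With $t=|x-z_0|$, put
$$
G_b(x)=L'\min\big(t,(2v_n-t)_+\big)
+\Big(b-\frac{L'v_n^2}h\Big)\chi\Big(\frac th\Big)
-\frac{L'v_n^2}{h_r}\chi\Big(\frac t{h_r}\Big)\,.
$$
Since $h/h_r$ tends to $0$ or to $\infty$, the three terms have disjoint
supports. All three tend to zero uniformly, and so do the slopes of the last
two. Hence $G_b$ lies in an inner set. The second term does not contribute to
$\Omega_{h_r}$, and the third does not contribute to $\Omega_h$. Therefore
\begin{equation}\label{Gb}
G_b\in\cU_{n,0}^{(r)}\,,\qquad b_n(G_b)=b\,,\qquad
D_n^2(G_b)=\frac{b^3}{3(L+L')w_n^3}\,.
\end{equation}

\section{Proofs}\label{sec:Pf}

\subsection{Proof of Theorem~\ref{Th1}}

It suffices to consider a subsequence of functions $S=S_n\in\Theta'$ along
which $D_n(S)\to D\le D^*$. By \eqref{D1}, $b=|b_n(S)|=O(w_n)$, so
Proposition~\ref{Pr5} provides $S^\sharp$. By \eqref{eff} and \eqref{riskY},
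\begin{equation}\label{rate}
\E_{S^\sharp}|T_n-S^\sharp(z_0)|+\E_{S^\sharp}|\oY-S^\sharp(z_0)|
\le Cn^{-1/3-\lambda^2}\,.
\end{equation}

Suppose first that $D<\lambda$. Fix $t>0$ and let
$\cE_n=\{|T_n-\oY|>t\rho_n(S)\}$. We claim that $\P_S(\cE_n)\to0$.
Along a subsequence with $b\le n^{-1/3}$, Proposition~\ref{Pr6} gives
$\P_{S^\sharp}(\cE_n)\to0$, and the claim follows from
Proposition~\ref{Pr4}(a). Along a subsequence with $b>n^{-1/3}$, the bound
\eqref{rate} gives $\P_{S^\sharp}(\cE_n)=O(n^{-\lambda^2})$, and the claim
follows from Proposition~\ref{Pr4}(b) with $c=\lambda^2>D^2$.
Now \eqref{riskY} and the Cauchy--Schwarz inequality give
$$
\E_S|T_n-S(z_0)|\ge\E_S|\oY-S(z_0)|\mathbf 1_{\cE_n^c}-t\rho_n(S)
=(1-t+o(1))\rho_n(S)\,.
$$
This proves (i), and also (ii) when $D<\lambda$.

Suppose now that $D\ge\lambda$. By \eqref{D2}, $b\ge w_n/C$, so that
$\rho_n(S)\le2b$. For $0<\mu<\lambda$ put
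$$
S^\circ=S^\sharp+\frac\mu D(S-S^\sharp)\in\Theta\,,\qquad
\cE_n=\{|T_n-S^\sharp(z_0)|\le b/2\}\,.
$$
Then $K_n(S^\circ,S^\sharp)/\ln n\to\mu^2$ and
$K_n(S^\circ,S)/\ln n\to(D-\mu)^2$. By \eqref{rate},
$\P_{S^\sharp}(\cE_n^c)=O(n^{-\lambda^2})$. Proposition~\ref{Pr4}(b) for the
pair $(S^\circ,S^\sharp)$ therefore gives $\P_{S^\circ}(\cE_n)\to1$.
Applied to the pair $(S^\circ,S)$, it then gives
$$
\P_S(\cE_n)\ge n^{-(D-\mu)^2-\delta/2}\,.
$$
On $\cE_n$ we have $|T_n-S(z_0)|\ge b/2\ge\rho_n(S)/4$.
Taking $\mu$ close to $\lambda$ proves (ii). \qed

\subsection{Proof of Theorem~\ref{Th2}}

The triangle inequality gives
$$
\big|\sqrt{\wh\gamma/\gamma}\;\wh D_n-D_n\big|
\le X_n+\frac{\sqrt{2v_n}\,|\oY-m_n|}{\sqrt{2\gamma w_n^3}}
\le X_n+Cn^{-\lambda^2}|Z_n|\,.
$$
By Propositions~\ref{Pr2} and~\ref{Pr3}, w.o.p.\ the last term is at most
$\delta_n/2$ and $|\wh\gamma/\gamma-1|\le n^{-1/4}$. When these bounds hold,
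$\cA_n^c$ implies $X_n>\lambda+3\delta_n-D_n$, and $\cA_n$ implies
$X_n\ge D_n-\lambda-5\delta_n$. So \eqref{dev} gives
\begin{align}
\P_{S,p}(\cA_n^c)&\le2n^{-(\lambda+2\delta_n-D_n)^2}
\quad\mbox{if }D_n\le\lambda\,,\label{rej}\\
\P_{S,p}(\cA_n)&\le2n^{-(D-\lambda-7\delta_n)_+^2}\,,\qquad
D=\min(D_n,D^*)\,.\label{acc}
\end{align}
The estimator $T_n^\circ$ is bounded, and by Proposition~\ref{Pr3}, w.o.p.
\begin{equation}\label{clip}
|T_n^\circ-S(z_0)|\le\min\big(|T_n-S(z_0)|,\ 2n^{-1/3}\ln n\big)\,.
\end{equation}

To prove (i), use \eqref{riskY} and \eqref{clip} to write
$$
\E_{S,p}|\wh S_n-S(z_0)|
\le(1+o(1))\rho_n+2n^{-1/3}\ln n\ \P_{S,p}(\cA_n^c)\,.
$$
If $D_n\le\delta_n$, then by \eqref{rej} the last term is at most
$$
4\varphi_n^{-1}\ln n\ e^{-2\lambda(\ln n)^{4/5}}=o(\rho_n)\,.
$$
If $\delta_n<D_n\le\lambda-\delta$, the upper bound in \eqref{D1} gives
$\rho_n\ge|b_n|\ge n^{-1/3}$. The last term is then at most
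$4n^{-1/3-\delta^2}\ln n=o(\rho_n)$. This proves (i).
Efficiency follows, because $D_n\to0$ and $\rho_n/\sigma_n\to\E|\zeta|$
uniformly on $\cU_n^{(\beta)}$.

To prove (ii), note that by \eqref{clip}, for any $c>0$,
$$
\E_{S,p}|\wh S_n-S(z_0)|
\le\cR_n(T_n,S)+\E_{S,p}|\oY-S(z_0)|\mathbf 1_{\cA_n}+O(n^{-c})\,.
$$
By \eqref{riskY}, the middle term is at most $(1+o(1))\rho_n$.
By H\"older's inequality it is also at most
$C_q\rho_n\P_{S,p}(\cA_n)^{1-1/q}$. It remains to use \eqref{acc} and to take
$q$ and $c$ large. \qed

\subsection{Proof of Theorem~\ref{Th3}}

For the lower bounds we apply Theorem~\ref{Th1}(i) to the test functions.
For $\cU_n^{(r)}$, and hence for $\Theta$, take $G_b$ with $b=\theta w_n$ and
$\theta^3<3\lambda^2(L+L')$. By \eqref{Gb}, the risk is at least
$(\theta+o(1))w_n$, and $\theta^3$ can be taken arbitrarily close to
$6\lambda^2L$. For $\cH^{(r)}$ with $r<\beta_*$, take $F_{r,\theta}$ with
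$\theta^3<3\lambda^2L$ and use \eqref{Fr}.

For $r\ge\beta_*$, the bounds \eqref{biasH} and \eqref{D1} show that
$D_n\to0$ uniformly on $\cH^{(r)}$. Also, $\E|b+\sigma\zeta|$ increases in
$|b|$ and in $\sigma$, so
$$
\sup_{S\in\cH^{(r)}}\rho_n(S)=\rho_n(F_r)=\pi_n(\cH^{(r)})\,.
$$
Theorems~\ref{Th1}(i) and~\ref{Th2}(i) give both bounds in this case.

It remains to prove the upper bounds in the first two cases.
Fix $0<\delta<\lambda$, and apply Theorem~\ref{Th2}(ii) with $D^*=\lambda+1$
and with $\delta^2/2$ in place of $\delta$. Recall that
$\cR_n(Y_1,\Theta)=o(w_n)$. If $D_n>D^*$, the additional term in that theorem is
$O(n^{-1/2})$. If $\lambda+\delta<D_n\le D^*$, it is $O(w_nn^{-\delta^2/2})$.
In both cases the risk is $o(w_n)$. If $D_n\le\lambda+\delta$, then
$$
\cR_n(\wh S_n,S)\le(1+\delta)|b_n|+o(w_n)\,,
$$
and \eqref{D1} gives $|b_n|^3\le6L(\lambda+\delta)^2w_n^3$.
Letting $\delta\to0$ settles the first case.

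On $\cH^{(r)}$ we have in addition
$$
\psi(z_0+t)+\psi(z_0-t)\le2(L+L^*v_n^{r-1})\,t\,,\qquad0\le t\le v_n\,.
$$
The function $u\mapsto(|b_n|-u)_+^2$ is convex and nonincreasing, and
$b_n=o(v_n)$. Hence $\|g_S\|_V^2\ge2|b_n|^3/(3L+o(1))$, which gives
$|b_n|^3\le(3L+o(1))(\lambda+\delta)^2w_n^3$. This settles the second case. \qed

\subsection{Proof of Theorem~\ref{Th4}}

Take $S=G_b$ with $b=\theta n^{-1/3}$, and let $S^\sharp$ be given by
Proposition~\ref{Pr5}. By assumption, the probability of
$\{|T_n-S^\sharp(z_0)|>b/2\}$ tends to zero under $\P_{S^\sharp}$.
By Proposition~\ref{Pr4}(a), it also tends to zero under $\P_S$. Hence
$$
\cR_n(T_n,\cU_n^{(r)})\ge\E_S|T_n-S(z_0)|\ge(\theta/2+o(1))\,n^{-1/3}\,,
$$
and $\theta$ is arbitrary. \qed

\subsection{Proof of Theorem~\ref{Th5}}

\emph{Lower bound.} If $\ub\ge\beta_*$, take $S=F_{\ub}$. Otherwise take
$S=F_{r,\theta}$ with $\ub\le r<\beta_*$ and $\theta^3<3\kappa(r)L$.
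Let $b=b_n(S)$, let $S^\sharp$ be given by Proposition~\ref{Pr5}, and put
$\cE_n=\{|T_n-S(z_0)|>tb\}$ for a fixed $t\in(0,1)$.

In the first case adaptivity gives $\P_S(\cE_n)\le C/(N(\ub)h^{\ub})\to0$,
because $\ub<\beta$. Here $K_n(S^\sharp,S)=O(1)$. In the second case it gives
$\P_S(\cE_n)\le Cn^{-\kappa(r)}\ln n$, while
$K_n(S^\sharp,S)/\ln n\to\theta^3/(3L)<\kappa(r)$. In both cases,
Proposition~\ref{Pr4} for the pair $(S^\sharp,S)$ shows that
$\P_{S^\sharp}(\cE_n)\to0$. Therefore
$$
\cR_n(T_n,\cU_n^{(\beta)})\ge\E_{S^\sharp}|T_n-S^\sharp(z_0)|
\ge(1-t+o(1))\,b\,.
$$
Let $t\to0$. In the second case, also let $\theta^3\to3\kappa(r)L$ and
$r\to\beta_*$.

\emph{Upper bound.} Projection on an interval is a contraction, so
$$
|\wt T_n-S(z_0)|\le|T_n-S(z_0)|+\Delta_n\,,
$$
where $\Delta_n\le2$ is the distance from $S(z_0)$ to $\cI_n$.
For adaptivity it suffices to show that $\E_S\Delta_n\le C/N(r)$ on
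$\cH^{(r)}$, uniformly in $r\in[\ub,\ob]$.

Let $\ub\ge\beta_*$. On all these classes $|b_n|\le\pi_n^*$, and
$\delta_n\pi_n^*\varphi_n$ exceeds a positive power of $n$.
By \eqref{lin}, $\Delta_n=0$ w.o.p. On $\cU_n^{(\beta)}$ the risk of
$\wt T_n$ is at most $(1+\delta_n)\pi_n^*+C/\varphi_n=(1+o(1))\pi_n^*$.

Let $\ub<\beta_*$. The kernel $Q$ is supported in $V$, and
$$
\int Q=\frac{(\pi_n^*)^2}L\,,\qquad\int Q^2=2\lambda_*^2w_n^3\,,\qquad
\frac{\int Q(x)\,L|x-z_0|\,dx}{\int Q}=\frac{\pi_n^*}3\,.
$$
The Cauchy--Schwarz inequality gives
\begin{equation}\label{tri}
|\wt Y-S(z_0)|\le\frac{2\pi_n^*}{3\lambda_*}X_n+e_n\,,\qquad
e_n=\Big|\frac{\int QS}{\int Q}-S(z_0)\Big|\,.
\end{equation}
Here $e_n\le\pi_n^*/3$ on $\Theta$. Since $Q$ is symmetric,
$e_n\le Cw_n^{\ub}=o(\delta_n\pi_n^*)$ on $\cH^{(r)}$ for $r\ge\ub$.

If $r\ge\beta_*$, then $|b_n|\le L^*n^{-1/3}/2$, so the first interval in
\eqref{two} contains $S(z_0)$ w.o.p. If $r<\beta_*$, the second interval
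contains $S(z_0)$ whenever $X_n\le\lambda_*+\delta_n$, and
$\Delta_n\le Cw_n$ whenever $X_n\le2$. By \eqref{dev},
$$
\E_S\Delta_n\le Cw_nn^{-\lambda_*^2}+2/n\le C/N(\beta_*)\le C/N(r)\,.
$$
So $\wt T_n$ is adaptive. Finally, \eqref{two} and \eqref{tri} give
$$
|\wt T_n-S(z_0)|\le|\oY-S(z_0)|+L^*n^{-1/3}+\frac{\pi_n^*}3
+\frac{2\pi_n^*}{3\lambda_*}(X_n+\lambda_*+2\delta_n)\,.
$$
By Propositions~\ref{Pr2} and~\ref{Pr3}, the expectation of the right side is
$(1+o(1))\pi_n^*$, uniformly in $S\in\cU_n^{(\beta)}$ and $p\in\cP_\varsigma$. \qed

\section{Examples}\label{sec:Ex}

\subsection{A fixed function}

Let $1<r<\beta<2$. The function $F_r$ does not depend on $n$ and equals
$L^*|x-z_0|^r/r$ near $z_0$. If $r\ge\beta_*$, then by Theorem~\ref{Th1}
every efficient estimator, even one designed for this very function, has risk
at least $(c_r+o(1))n^{-r/(2\beta+1)}$ at $F_r$. If $r<\beta_*$, then
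$D_n(F_r)\to\infty$ by \eqref{D1}. In that case the efficient procedure
\eqref{proc} built on $T_n=0$ has risk $O(n^{-c})$ at $F_r$ for every $c$.
So efficiency can be combined with accuracy at the rougher function, but not
at the smoother one.

\subsection{Enlarging the weak class}

Let $S_n$ lie in an inner set, with $\liminf\varphi_n|b_n(S_n)|>0$ and
$D_n(S_n)\to D\in[0,\infty]$. Then \eqref{eff} can be attained on
$\cU_n^{(\beta)}\cup\{S_n\}$ if $D>2\lambda$, and cannot if $D<2\lambda$.

Indeed, for $D<\lambda$ use Theorem~\ref{Th1}(i) and
$\liminf\rho_n/\sigma_n>\E|\zeta|$. For $\lambda\le D<2\lambda$,
Theorem~\ref{Th1}(ii) gives a risk of at least
$n^{-1/3-(D-\lambda)^2+o(1)}$, which is of larger order than $1/\varphi_n$.
For $D>2\lambda$, use Theorem~\ref{Th2}(ii) with $T_n=S_n(z_0)$ and
$D^*=\lambda+1$.

\subsection{Numerical values}

The simulations in \cite{AP13} use $\beta=1.3$ in the nonadaptive case.
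Here $\varphi_n=n^{13/36}$, $\lambda=1/6$ and $\beta_*=1.2$. The best risk of an
efficient estimator is asymptotically $(L\ln n/(6n))^{1/3}$ on any other weak
class, and $(L\ln n/(12n))^{1/3}$ on $\cH^{(r)}$ for $r<1.2$.
The adaptive simulations use $[\ub,\ob]=[1.6,1.8]$ and $\beta=1.7$.
The best risk of an adaptive estimator on $\cU_n^{(1.7)}$ is then
asymptotically $L^*n^{-16/44}/4.16$, whereas the minimax rate on this class
is $n^{-17/44}$.

\section{Appendix}

\subsection{Moment bounds}

\begin{lemma}\label{LA1}
For every $q\ge2$ there is $C_q$ such that, for all $S\in\Theta$,
$p\in\cP_\varsigma$ and nonrandom $a\in\mathbb R^n$, we have
$\max_k\|y_k\|_q\le C_q$ and
$$
\Big\|\sum_ka_ky_{k-1}\xi_k\Big\|_q
+\Big\|\sum_ka_k\big(y_{k-1}^2-1/\Gamma(x_k)\big)\Big\|_q\le C_q|a|\,.
$$
\end{lemma}

\begin{proof}
Iterating \eqref{model} gives $\|y_k\|_q\le|y_0|+\|\xi_1\|_q/\e$.
For martingale differences $d_k$, the Burkholder and Minkowski inequalities
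give $\|\sum d_k\|_q^2\le C_q\sum\|d_k\|_q^2$. This bounds the first sum.

Next, $u_k=y_k^2-\E y_k^2$ satisfies $u_0=0$ and $u_k=S^2(x_k)u_{k-1}+d_k$,
where $d_k=2S(x_k)y_{k-1}\xi_k+\xi_k^2-1$ are martingale differences.
Hence $\sum a_ku_{k-1}=\sum a_j'd_j$ with
$|a_j'|\le\sum_{k>j}|a_k|(1-\e)^{k-1-j}$. Young's inequality gives
$|a'|\le|a|/\e$, so $\|\sum a_ku_{k-1}\|_q\le C_q|a|$.

Finally, $t_k=\E y_{k-1}^2-1/\Gamma(x_k)$ satisfies
$$
t_{k+1}=S^2(x_k)t_k+1/\Gamma(x_k)-1/\Gamma(x_{k+1})\,.
$$
Thus $|t_k|\le C((1-\e)^k+1/n)$ and $\sum t_k^2\le C$, which gives
$|\sum a_kt_k|\le C|a|$.
\end{proof}

\subsection{Approximation by smooth functions}

\begin{lemma}\label{LA2}
Fix $n$ with $h_r<\min(z_0,1-z_0)$. Every $S\in\cU_{n,0}^{(r)}$ is a uniform
limit of functions $S_j\in\cU_n^{(r)}$, and for any estimator $T_n$,
$$
\E_S|T_n-S(z_0)|\le\liminf_{j\to\infty}\E_{S_j}|T_n-S_j(z_0)|\,.
$$
\end{lemma}

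\begin{proof}
Extend $S$ by constants outside $[0,1]$ and mollify $(1-1/j)S$.
Then subtract the multiple of $(x-z_0)^2$ that restores $\Omega_{h_r}=0$.
Its coefficient tends to zero with the width of the mollifier. For a small
enough width, the resulting function $S_j$ lies in $\cU_n^{(r)}$ and is within
$2/j$ of $S$. The Gaussian densities of $(y_1,\dots,y_n)$ converge pointwise,
so Fatou's lemma applies.
\end{proof}

\end{document}
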